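# Algorithmic Independence Identifies Nonparametric Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Compression-based causal discovery rests on the postulate that causal mechanisms share no algorithmic information. To discover anything with this postulate, we also need the wrong models to violate it. This has been shown only for special functional forms, and it fails for generic probability tables. We prove it for nonparametric mechanisms. Suppose the mechanisms are drawn independently from diffuse priors, and none is much simpler than the distribution of its cause. Then, almost surely, the true model is the unique minimal model that satisfies the postulate, and the conditionals of every wrong causal order share unboundedly many bits. One context suffices, and we assume no noise model, Gaussianity, differentiability or faithfulness. The key result is that the law of the observed distribution is singular to *every* law with independent mechanisms in a wrong order. It follows that a universal description length score recovers the fully directed graph. We verify the assumptions for general random series priors and show that the exponent in our complexity condition is optimal.

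## 1 Introduction

Much of causal discovery builds on the postulate of Janzing and Schölkopf [1] that the conditionals of a causal model are algorithmically independent [2–4]. Mameche, Kaltenpoth and Vreeken [5] extend it to mechanisms that change across contexts, and derive from it a Minimum Description Length (MDL) score based on Gaussian Processes (GPs). Their guarantee for the directed graph, however, relies on additive noise and on many contexts with independently assigned changes. This is typical: the postulate motivates a method, and other assumptions supply identifiability. Here, we ask whether the postulate itself identifies the causal model.

It does not always do so. Let $X\to Y$ take finitely many values, and draw $P(X)$ and $P(Y\mid X)$ independently from priors with densities. Then $P(Y)$ and $P(X\mid Y)$ also have a joint density, so they share only finitely many bits, however precisely we write them down. Under a Dirichlet prior they are exactly independent [6].

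To see what changes for nonparametric mechanisms, we reweight the population. Weighting by a function of the cause only moves $p(x)$ to another plausible density. Weighting by a function $e^{g(y)}$ of the effect adds
$$u(x)=\log \mathbb E\big[e^{g(Y)}\mid X=x\big]$$
to $\log p(x)$, and so imprints the mechanism on the cause. We show that a random function can conceal only shifts that are much simpler than itself, so this imprint is always detectable. We also show that if $p(y)$ and $p(x\mid y)$ were independent, under any priors at all, then some reweighting of the effect would escape detection. Hence they cannot be independent.

We make three contributions. We prove that the algorithmic Markov condition for changing mechanisms identifies the graph and all mechanism changes, for any number of contexts including one. We deduce that a universal MDL score is consistent for the directed graph. Finally, we verify our assumptions for a large class of Gaussian and non-Gaussian priors, and give a counterexample just beyond our complexity threshold. All proofs are in Appendix A.

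## 2 Causal Model and Assumptions

We consider variables $X_1,\dots,X_d$ with values in $[0,1]$, observed in a finite set $\mathcal C$ of contexts. We allow $|\mathcal C|=1$ and assume that there are no hidden variables.

### 2.1 Problem Setting and Problem Statement

A *mechanism* for $X_i$ given $X_A$ is a positive continuous conditional density $q(x_i\mid x_A)$. Spaces of densities and mechanisms carry the uniform topology. As in [5], a causal model $(G,\mathbf\Pi)$ consists of a directed acyclic graph (DAG) $G$ and, for each variable, a partition $\Pi_i$ of $\mathcal C$ into groups that share a mechanism. We denote the true model by $(G^*,\mathbf\Pi^*)$ and the true parents of $i$ by $\mathrm{pa}_i$.

**Assumption 1 (Independent Mechanisms).** The mechanisms $p_i^{(\pi)}(x_i\mid x_{\mathrm{pa}_i})$, for $i\le d$ and $\pi\in\Pi_i^*$, are drawn independently, each $p_i^{(\pi)}$ from a prior $\rho_i$. Context $c$ has density $p^{(c)}=\prod_i p_i^{(\Pi_i^*(c))}$, where $\Pi_i^*(c)$ is the group containing $c$.

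The mechanisms are drawn once, and the partitions are arbitrary. For a single context we write $p=\prod_i p_i$, and denote the law of this random density by $\mathbf P$.

**Problem Statement (Informal).** *Given the densities $p^{(c)}$, determine which models $(G,\mathbf\Pi)$ explain them by mechanisms that share no information.*

### 2.2 Algorithmic Independence of Causal Mechanisms

A randomly drawn mechanism has no finite description, so we describe it at increasing resolution. Its $r$-th *table* lists the integers $\lfloor 2^r q(z)\rfloor$ at the points $z$ of the grid with mesh $2^{-r}$. Each table determines the earlier ones, and together they determine $q$.

Let $\mathbf M$ be the universal lower semicomputable semimeasure on sequences [7, Sec. 4.5]. For mechanisms $q_1,\dots,q_k$, let $\tau_r$ be the tuple of their $r$-th tables, and define
$$K_r(q_1,\dots,q_k)=-\log\mathbf M(\tau_1,\dots,\tau_r).$$
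This is the a priori version of Kolmogorov complexity, which is standard for initial segments of infinite objects. We work relative to any fixed oracle that makes the priors computable measures [8]. For computable priors, no oracle is needed.

**Definition 2.1 (Algorithmic Independence).** Mechanisms $q_1,\dots,q_k$ are algorithmically independent if
$$\Delta_r=\sum_{l=1}^k K_r(q_l)-K_r(q_1,\dots,q_k)$$
stays bounded as $r\to\infty$.

With this reading of equality up to a constant, Postulate 2.2 of [5] takes the following form.

**Postulate 2.2 (Algorithmic Markov Condition).** *A model $(G,\mathbf\Pi)$ is valid if the following hold.*

1. *It fits: every $p^{(c)}$ factorizes according to $G$, and the conditional of $X_i$ given its parents in $G$ is constant within each group of $\Pi_i$.*
2. *These conditionals, one for each variable and group, are algorithmically independent.*

### 2.3 Nonparametric Mechanisms

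For a continuous function $\varphi(x_i,x_A)$, the *tilt* of a mechanism $q$ is
$$q^\varphi=\frac{q\,e^{\varphi}}{\int q\,e^{\varphi}\,dx_i}.$$
We tilt joint densities and multivariate conditionals in the same way. If $q$ has law $\rho$, we write $\rho^\varphi$ for the law of $q^\varphi$. Let $\mathrm{TV}\in[0,1]$ denote total variation distance. We call $\varphi$ *free* for $\rho$ if $\mathrm{TV}(\rho^{t\varphi},\rho)\to0$ as $t\to0$. By the triangle inequality, the free directions form a linear space.

**Assumption 2 (Diffuse Priors).** The free directions of each $\rho_i$ are dense in the continuous functions of $(x_i,x_{\mathrm{pa}_i})$.

This is the nonparametric counterpart of a prior having a density. For example, $\varphi$ is free whenever the unnormalized log-density contains an independent term $\xi\varphi$ whose coefficient $\xi$ has a density.

## 3 Learning from Algorithmic Independence

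We now introduce our last assumption and state the main results.

### 3.1 Measuring the Complexity of Mechanisms

For a random vector $Z\in\mathbb R^n$ and $\eta\in(0,1)$, we define the *spread*
$$s_\eta(Z)=\inf\big\{\mathrm{vol}(A)^{1/n}: A\text{ Borel},\ \Pr(Z\in A)\ge\eta\big\}.$$
Intuitively, encoding $Z$ at a fine precision $\epsilon$, with success probability $\eta$, costs $\log(s_\eta/\epsilon)$ bits per coordinate.

A *design* $D$ of size $n$ consists of distinct points $z_0,\dots,z_n\in[0,1]$. For a function $f$, we write $f[D]=(f(z_l)-f(z_0))_{l=1}^n$. For an edge $j\to i$ of $G^*$ and $g\in C[0,1]$, we compare the two random functions
$$m(x)=\log p_j(x\mid 0),\qquad u(x)=\log\int e^{g(y)}\,p_i(y\mid x_j=x,\,0)\,dy. \tag{1}$$
Here $0$ means that all remaining parents are fixed at zero. The first function describes the cause, and the second describes how the effect responds to it.

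**Assumption 3 (Comparable Complexity).** For each edge $j\to i$ of $G^*$ and each nonconstant $g\in C[0,1]$, there is a sequence of designs with sizes $n\to\infty$ such that, for every $\eta\in(0,1)$, eventually $s_\eta(u[D])>0$ and
$$\frac{s_{1-\eta}(m[D])}{s_\eta(u[D])}=o(\sqrt n). \tag{2}$$

The response may thus be cheaper to encode than the cause, by almost $\frac12\log n$ bits per value. Constant factors play no role, so the effect may be arbitrarily weak. In Section 5 we show that for standard priors the ratio in Eq. (2) is bounded.

### 3.2 Identifiability Results

We say that a law $\mathbf Q$ has *independent mechanisms on $G$* if it is the law of $\prod_i q_i$, where the $q_i$ are independent random mechanisms for $X_i$ given its parents in $G$. We place no condition on the laws of the $q_i$. We write $G\supseteq G^*$ if $G$ contains every directed edge of $G^*$.

**Theorem 3.1 (No Independent Explanation on a Wrong Graph).** *Let Assumptions 1–3 hold and let $G\not\supseteq G^*$. Then $\mathbf P$ is singular to every law with independent mechanisms on $G$.*

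The competing priors need not satisfy Assumptions 2 and 3, and they may be designed with full knowledge of $\mathbf P$. This generality is what lets us pass to Kolmogorov complexity, which takes all computable explanations into account at once.

**Theorem 3.2 (Identifiability from Algorithmic Independence).** *Let Assumptions 1–3 hold, with any $|\mathcal C|\ge1$. With probability 1,*
$$(G,\mathbf\Pi)\text{ is valid}\iff G\supseteq G^*\text{ and }\mathbf\Pi=\mathbf\Pi^*,$$
*and $\Delta_r\to\infty$ for every other model that fits. In particular, $(G^*,\mathbf\Pi^*)$ is the unique valid model with the fewest edges.*

Supergraphs of $G^*$ have the same conditionals as $G^*$, so the postulate cannot exclude them. It excludes everything else.

### 3.3 Discovering the Graph by Compression

We next consider i.i.d. samples $x^1,x^2,\dots$ from a single context. For each variable $i$ and candidate parent set $A$, choose any coding prior $\omega_{i,A}$ whose mechanisms almost surely depend on every input in $A$. With $A_i$ the parents of $i$ in $G$, the Bayesian MDL score is
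$$L_N(G)=-\sum_{i=1}^d\log\int\prod_{l=1}^N q\big(x_i^l\mid x^l_{A_i}\big)\,\omega_{i,A_i}(dq). \tag{3}$$

**Theorem 3.3 (Consistency of Universal MDL).** *Let Assumptions 1–3 hold, and let $\rho_i\ll\omega_{i,\mathrm{pa}_i}$ for all $i$. Then with probability 1,*
$$L_N(G)-L_N(G^*)\to\infty\qquad\text{for every DAG }G\neq G^*.$$

In particular, let each $\omega_{i,A}$ be a mixture, with positive weights, of all computable priors whose mechanisms almost surely depend on every input. The resulting score involves no kernel or model class, and it recovers $G^*$ for all computable priors that satisfy our assumptions.

## 4 Related Work

Algorithmic independence of conditionals was proposed in [1] and developed in [2, 4]. Dependence in the anticausal direction has been established for particular examples [1], for second order exponential models [9], and for additive noise models with sufficiently complex marginals [10]. A related asymmetry holds for deterministic relations [11]. These are the closest predecessors of Theorem 3.2. Like the identifiability theory of additive noise models [12], they exploit a restricted functional form. To our knowledge, no earlier result shows that the postulate orients edges between unrestricted conditional densities.

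Bayesian model selection with flexible independent priors goes back to [13, 14]. Dhir et al. [15, 16] come closest to Theorem 3.3. They show that it can do better than chance within a Markov equivalence class, provided that independence fails in the anticausal factorization, and they estimate the remaining error empirically. For the priors considered here, we prove that independence fails and that the error vanishes. In linear Gaussian models, by contrast, observational data do not settle the direction [17].

Another line of work orients edges using several contexts, through sparse shifts [18], independent changes [5, 19], exchangeability [20], or invariant mechanisms [21]. Our results need no change of mechanism at all.

Our proofs draw on classical ideas. That measures in infinite dimensions admit few shifts goes back to Sudakov [22], and for GPs it is reflected in sample paths lying outside the reproducing kernel Hilbert space [23]. Lemma A.3 is a quantitative form for arbitrary laws, and its use of the sharp Young inequality is in the spirit of Lieb [24]. Free directions are the directions of continuity of a measure, for which Lemma A.1 is standard [25]. Lemma A.2 adapts the genericity argument for faithfulness [26].

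## 5 Examples and Sharpness

We first verify our assumptions for common priors, and then show that Eq. (2) has the right exponent.

**Random series.** For each variable $j$, fix a dictionary $e_{j,0}=1,e_{j,1},\dots$ with dense span in $C[0,1]$ and with $\sum_k e_{j,k}(x)^2<\infty$ for all $x$. Let $p_i\propto\exp h_i$, normalized in $x_i$, where
$$h_i=\sum_{\mathbf k}\xi_{i,\mathbf k}\prod_{j\in\mathrm{pa}_i\cup\{i\}}e_{j,k_j}(x_j). \tag{4}$$
We require the series to converge uniformly with probability 1, in some fixed order.

**Theorem 5.1 (Random Series Priors).** *If the coefficients in Eq. (4) are independent and centered, with uniformly bounded variances and densities, then Assumptions 2 and 3 hold.*

Gaussian coefficients give all continuous GPs with kernel proportional to $\prod_j(1+\kappa_j)$ for universal kernels $\kappa_j$. These range from rough Matérn kernels to the analytic radial basis function kernel. Such priors have full support, so all complete DAGs can approximate the same densities. The theorem equally covers Laplace, uniform or finite-variance Student coefficients, in wavelet or polynomial dictionaries.

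**The complexity threshold.** A sufficiently simple mechanism can be concealed by a complex cause.

**Theorem 5.2 (The Exponent 1/2 Is Optimal).** *For every $\epsilon>0$ there are priors for $X\to Y$ and for $Y\to X$ that both satisfy Assumptions 1–3 with $o(n^{1/2+\epsilon})$ in Eq. (2), and that induce equivalent laws on joint densities. Almost surely, both directions are valid.*

No method can therefore recover the direction with probability 1 under the relaxed assumption.

## 6 Discussion and Conclusion

We showed that, for nonparametric mechanisms of comparable complexity, algorithmic independence determines the causal model. Neither a noise model nor a second context is needed, and enlarging the class of competing descriptions does not erase the asymmetry between cause and effect.

Our results have limits. They assume causal sufficiency and positive continuous densities on a cube. Assumption 2 excludes priors confined to an exact functional form, so we complement the additive noise theory of [5, 12] and do not subsume it. The universal score is an idealization, and we give no rate at which the gap in description length grows. Finite-sample bounds and hidden confounding are natural next questions.

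## A Theory

### A.1 Background

We use three known results.

**(F1) Likelihood ratios** [27, Sec. 4.3]. Let $R,R'$ be probability measures, and suppose $R$ has density $\Lambda_r$ with respect to $R'$ on the $r$-th member of a generating filtration. Then $\Lambda_r$ converges $R$-a.s. to a limit in $(0,\infty]$. The limit is $R$-a.s. finite if $R\ll R'$, and it is $R$-a.s. infinite on every $R'$-null set.

**(F2) Sharp Young inequality** [28]. On $\mathbb R^n$, if $a,b,q>1$ and $1/a+1/b=1+1/q$, then $\|f*g\|_q\le(C_aC_bC_{q'})^n\|f\|_a\|g\|_b$. Here $t'$ is the conjugate exponent of $t$ and $C_t^2=t^{1/t}/(t')^{1/t'}$. We have $C_t\le1$ for $t\le2$.

**(F3) Linear images** [29, Thm. 1.1]. If $\xi$ has independent coordinates with densities at most $B$, and $E$ is a linear map onto $\mathbb R^k$, then $E\xi$ has density at most $(C_0B)^k\det(EE^\top)^{-1/2}$, where $C_0$ is an absolute constant.

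We also need two consequences of diffuseness.

**Lemma A.1.** *Let $\varphi$ be free for $\rho$.*

*(a) It is free for every probability measure $\rho'\ll\rho$.*

*(b) If $N$ is Borel and $\{t:q^{t\varphi}\in N\}$ is countable for every $q$, then $\rho(N)=0$.*

*Proof.* (a) Tilting preserves total variation, so by approximation in $L^1(\rho)$ we may assume that $w=d\rho'/d\rho$ is bounded and continuous. The distance between $\rho'$ and its tilt is then at most
$$2\|w\|_\infty\mathrm{TV}(\rho^{t\varphi},\rho)+\int|w(q^{-t\varphi})-w(q)|\,\rho(dq),$$
which tends to zero.

(b) By Fubini's theorem, $\rho^{t\varphi}(N)=0$ for almost every $t$. Let $t\to0$ through such values. ∎

We call a function $F(p_1,\dots,p_d)$ *analytic* if it is continuous, and real-analytic in the coefficients of any finite family of tilts of the mechanisms. Values of conditionals of $p$, and conditional expectations of continuous functions, are analytic, because they are built from integrals of exponentials by products and by quotients with positive denominators.

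**Lemma A.2 (No Coincidences).** *Under Assumptions 1 and 2, an analytic $F$ that is not identically zero is almost surely nonzero.*

*Proof.* Choose a countable dense set of free directions for each mechanism. Each of them is free for the joint law of the mechanisms. For a finite word $w$ in these directions, let $F_w$ be the corresponding iterated derivative of $F$. Simple zeros are isolated, so each set $\{F_w=0,\ F_{w\varphi}\ne0\}$ is null by Lemma A.1(b).

If $F=0$ had positive probability, there would thus be a point at which all $F_w$ vanish. By analyticity, $F$ would vanish at all tilts of that point by linear combinations of the chosen directions. These tilts are dense among all tuples of mechanisms, so $F\equiv0$. ∎

In particular, $p_i$ almost surely depends on each of its parents, and the value of any conditional of a variable at a fixed point has no atoms.

### A.2 Proof of Theorem 3.1

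We first bound the set of shifts that a distribution can conceal.

**Lemma A.3 (Few Shifts Are Concealed).** *Let $Z$ be any random vector in $\mathbb R^n$, with $n\ge2$. For $\delta\in(0,1)$, let $U=\{v:\mathrm{TV}(Z+v,Z)\le1-\delta\}$. Then*
$$\mathrm{vol}(U)^{1/n}\le\frac{4}{\delta\sqrt n}\,s_{1-\delta/8}(Z).$$

*Proof.* The set $U$ is closed, since total variation is lower semicontinuous under weak convergence. Any set of probability at least $1-\delta/8$ contains a compact set $A$ of probability at least $1-\delta/4$. Add to $Z$ independent noise that is uniform on a ball of radius $\epsilon$. The sum has a density $f$, which puts mass at least $1-\delta/4$ on the closed $\epsilon$-neighborhood $A_\epsilon$.

Adding noise does not increase total variation, so $\int\min\{f(z),f(z-v)\}\,dz\ge\delta$ for $v\in U$. With $w=\sqrt f\,\mathbf 1_{A_\epsilon}$ and $\check w(z)=w(-z)$, we obtain
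$$(w*\check w)(v)=\int w(z)w(z-v)\,dz\ge\delta-\tfrac\delta4-\tfrac\delta4=\tfrac\delta2\qquad\text{for }v\in U.$$

We apply (F2) with $q=n$ and $a=b=2n/(n+1)$. As $\|w\|_2\le1$, Hölder's inequality gives $\|w\|_a^2\le\mathrm{vol}(A_\epsilon)^{1/n}$. Moreover, $C_a\le1$ and $C_{n'}^{2n}=(1+\frac1{n-1})^{n-1}/n\le e/n$. Hence
$$\tfrac\delta2\,\mathrm{vol}(U)^{1/n}\le\|w*\check w\|_n\le\sqrt{e/n}\;\mathrm{vol}(A_\epsilon)^{1/n}.$$
Let $\epsilon\to0$ and use $2\sqrt e<4$. ∎

**Lemma A.4 (Reweighting an Effect Is Detectable).** *Let Assumptions 1 and 3 hold and let $j\to i$ be an edge of $G^*$. Let $P$ be the law of the bivariate density $p_j(x\mid0)\,p_i(y\mid x,0)$. Then $P^g\perp P$ for every nonconstant continuous $g(y)$.*

*Proof.* Write $\mu=p_j(\cdot\mid0)$ and $q=p_i(\cdot\mid\cdot,0)$, and let $\gamma$ be the law of $\mu$. The function $u$ of Eq. (1) is determined by $q$. We claim that $\gamma^u\perp\gamma$ for almost every $q$.

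Otherwise, for some $\delta,\eta>0$, we have $\mathrm{TV}(\gamma^u,\gamma)\le1-\delta$ with probability at least $\eta$. We may take $\eta\le\delta/8$. For every design, $(\log\mu^u)[D]=m[D]+u[D]$. On this event, $u[D]$ therefore lies in the set $U$ of Lemma A.3 for $Z=m[D]$. Thus
$$s_\eta(u[D])\le\frac4{\delta\sqrt n}\,s_{1-\eta}(m[D])$$
for every design of size $n\ge2$, which contradicts Assumption 3.

Tilting by $g$ maps $(\mu,q)$ to $(\mu^u,q^g)$, and $q\mapsto q^g$ is a homeomorphism. Given the second coordinate, the first thus has law $\gamma^u$ under $P^g$ and law $\gamma$ under $P$. A probability measure that is absolutely continuous with respect to both $P$ and $P^g$ would have conditionals absolutely continuous with respect to both $\gamma$ and $\gamma^u$. By the claim, there is none. ∎

The next lemma lets us handle arbitrary competing priors.

**Lemma A.5 (Transfer).** *Let $P$ be a law on positive continuous densities $\nu(y)\ell(z\mid y)$ on a cube, where $y\in[0,1]$ and $z$ may be a vector. Suppose that $\varphi(z)$ is free for $P$, and that for each $t\neq0$ the function*
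$$g_{t,\ell}(y)=\log\int e^{t\varphi(z)}\ell(z\mid y)\,dz$$
*is $P$-a.s. nonconstant. If $P$ is not singular to some law under which $\nu$ and $\ell$ are independent, then there is a fixed nonconstant continuous $g(y)$ with $P^g\not\perp P$.*

*Proof.* Let $\epsilon=1/10$. We first find a part of $P$ that is nearly a product. By assumption, some probability measure is absolutely continuous with respect to both $P$ and a product $\alpha\otimes\beta$. Its conditional laws of $\nu$ given $\ell$ have densities in the separable space $L^1(\alpha)$. On a set of $\ell$ of positive measure, they therefore lie within $\epsilon$ of a single law $\alpha_0$. Conditioning on this set gives $P_0\ll P$ with
$$\mathrm{TV}(P_0,Q_0)\le\epsilon,\qquad Q_0=\alpha_0\otimes\beta_0,$$
where $\beta_0$ is the law of $\ell$ under $P_0$.

By Lemma A.1(a), we can fix $t\ne0$ with $\mathrm{TV}(P_0^{t\varphi},P_0)\le\epsilon$. Tilting by $t\varphi$ maps $(\nu,\ell)$ to $(\nu^{g_{t,\ell}},\ell^{t\varphi})$. Hence $\mathrm{TV}(\beta_0^{t\varphi},\beta_0)\le\epsilon$. Also $\mathrm{TV}(Q_0^{t\varphi},Q_0)\le3\epsilon$. Since $\ell\mapsto\ell^{t\varphi}$ is a homeomorphism,
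$$\int\mathrm{TV}\big(\alpha_0^{g_{t,\ell}},\alpha_0\big)\,\beta_0(d\ell)=\mathrm{TV}\big(Q_0^{t\varphi},\ \alpha_0\otimes\beta_0^{t\varphi}\big)\le4\epsilon.$$

We can thus choose one $\ell_0$ for which $g=g_{t,\ell_0}$ is nonconstant and $\mathrm{TV}(\alpha_0^g,\alpha_0)\le4\epsilon$. Tilting by this fixed $g$ maps $(\nu,\ell)$ to $(\nu^g,\ell)$. It follows that $\mathrm{TV}(Q_0^g,Q_0)\le4\epsilon$, and so $\mathrm{TV}(P_0^g,P_0)\le6\epsilon<1$. As $P_0\ll P$ and $P_0^g\ll P^g$, we conclude that $P^g\not\perp P$. ∎

*Proof of Theorem 3.1.* Let $\mathbf Q$ have independent mechanisms on $G$, and fix a topological order of $G$.

Suppose first that this order is also topological for $G^*$. Take an edge $j\to i$ of $G^*$ that is missing from $G$. The conditional of $X_i$ given its predecessors depends on $x_j$ almost surely under $\mathbf P$, by Lemma A.2, and never under $\mathbf Q$. Hence $\mathbf P\perp\mathbf Q$.

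Otherwise, let $i$ be the first variable that precedes one of its true parents, and let $S$ be the set of its predecessors. Then $S$ is ancestral in $G^*$, that is, it contains the true parents of its members. Let $\bar P$ and $\bar Q$ be the laws of $\bar p=p(\,\cdot\mid x_S=0)$ under $\mathbf P$ and $\mathbf Q$. It suffices to show $\bar P\perp\bar Q$. Suppose this fails. We check the conditions of Lemma A.5, with $y=x_i$ and $z$ the other variables outside $S$.

*Independence.* Under $\bar Q$, the marginal $\nu$ is $q_i(\cdot\mid0)$, and $\ell$ is the product of the later mechanisms at $x_S=0$. These are independent.

*A free direction.* Following true parents outside $S$ backwards from $i$, we find a directed path $a\to\dots\to i$ in $G^*$ that avoids $S$, with $a\ne i$ and $\mathrm{pa}_a\subseteq S$. By Assumption 2, $\rho_a$ has a free direction $\psi$ for which $\varphi(x_a)=\psi(x_a,0)$ is nonconstant. Tilting $p_a$ by $t\psi$ tilts $\bar p$ by $t\varphi$, so $\varphi$ is free for $\bar P$.

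*Nonconstancy.* Fix $t\ne0$ and points $y_0,y_1$ with $\varphi(y_0)\ne\varphi(y_1)$. Consider the analytic function
$$F=\mathbb E_{\bar p}\big[e^{t\varphi(X_a)}\mid X_i=y_1\big]-\mathbb E_{\bar p}\big[e^{t\varphi(X_a)}\mid X_i=y_0\big].$$
Let each variable after $a$ on the path have density proportional to $e^{-\lambda(x-x')^2}$, where $x'$ is its predecessor on the path, and let all other mechanisms be uniform. As $\lambda\to\infty$, the law of $X_a$ given $X_i=y$ converges to the point mass at $y$. Thus $F\not\equiv0$, and by Lemma A.2, $g_{t,\ell}$ is almost surely nonconstant.

Lemma A.5 now gives a nonconstant $g(x_i)$ with $\bar P^g\not\perp\bar P$.

Choose a topological order of $G^*$ that begins with $S$. Let $j$ be the last true parent of $i$ in this order, so that $j\notin S$, and let $T$ be the set of predecessors of $j$. Then $T$ contains $S$, $\mathrm{pa}_j$ and $\mathrm{pa}_i\setminus\{j\}$. Both $T$ and $T\cup\{i,j\}$ are ancestral, so under $\bar P$,
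$$\bar p(x_j,x_i\mid x_{T\setminus S}=0)=p_j(x_j\mid0)\,p_i(x_i\mid x_j,0).$$
Passing from $\bar p$ to this bivariate conditional commutes with tilting by $g(x_i)$. By Lemma A.4, the images of $\bar P^g$ and $\bar P$ are singular. Hence $\bar P^g\perp\bar P$, a contradiction. ∎

### A.3 Proof of Theorem 3.2

There are finitely many models, so we may fix $(G,\mathbf\Pi)$. For each $i$ and $\pi\in\Pi_i$, take the conditional of $X_i$ given its parents in $G$ from one fixed context in $\pi$. Let $R$ be the law of this tuple, and $R^\otimes$ the product of its marginals. Let $R_r$ and $R_r^\otimes$ be the probabilities they assign to the realized $r$-th tables.

The values of a conditional at grid points are computable functions of the mechanisms, and by Lemma A.2 they have no atoms. Up to a null set, prescribing the tables thus defines an effectively open event. Its probability is therefore uniformly lower semicomputable [8].

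By universality, $\mathbf M(\tau_1,\dots,\tau_r)/R_r$ is bounded below by a positive constant. It is also a nonnegative supermartingale, and hence almost surely bounded above. The same applies to each marginal. Almost surely, therefore,
$$\Delta_r=\log\big(R_r/R_r^\otimes\big)+O(1),$$
where the error is bounded in $r$. The tables generate the Borel $\sigma$-field, so (F1) yields:

(∗) *If $R\ll R^\otimes$, then $\Delta_r$ is a.s. bounded. On any $R^\otimes$-null set, $\Delta_r\to\infty$ a.s.*

Suppose $G\not\supseteq G^*$, and fix a context $c$. Multiply the $d$ members of the tuple whose groups contain $c$. Under $R^\otimes$, this product has a law $\mathbf Q$ with independent mechanisms on $G$. Whenever the model fits, the product equals $p^{(c)}$, which by Theorem 3.1 almost surely lies in a fixed $\mathbf Q$-null set. By (∗), $\Delta_r\to\infty$ almost surely on the event that the model fits.

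Suppose $G\supseteq G^*$. Then the conditionals are the true mechanisms. Mechanisms of different true groups are independent and have no atoms, so they almost surely differ. The model thus fits exactly when each $\Pi_i$ refines $\Pi_i^*$. If some refinement is strict, two members of the tuple coincide. This event is $R^\otimes$-null, so $\Delta_r\to\infty$. If $\mathbf\Pi=\mathbf\Pi^*$, then $R=R^\otimes$ and $\Delta_r$ is bounded. ∎

### A.4 Proof of Theorem 3.3

Let $\mathbf Q_G$ be the law with independent mechanisms on $G$ given by the coding priors. By assumption, $\mathbf P\ll\mathbf Q_{G^*}$. For $G\ne G^*$ we have $\mathbf P\perp\mathbf Q_G$. If $G\not\supseteq G^*$, this is Theorem 3.1. If $G$ strictly contains $G^*$, some conditional ignores an input under $\mathbf P$ but not under $\mathbf Q_G$.

The density is almost surely determined by the infinite sample, through a fixed measurable map. Both relations therefore carry over to the laws of the sample sequence. Let $f_N$ be the marginal density of the first $N$ samples under $\mathbf P$. Under $\mathbf Q_G$ this density is $2^{-L_N(G)}$, which is positive. By (F1), $f_N2^{L_N(G)}$ almost surely tends to infinity for $G\ne G^*$, and to a finite positive limit for $G=G^*$. Taking the quotient proves the claim. ∎

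### A.5 Proof of Theorem 5.1

We first bound the spread of the response from below.

**Lemma A.6.** *Let Assumptions 1 and 2 hold, and let $p_i(y\mid x,0)\propto e^{h(x,y)}$ with $h$ continuous. Let $e$ and $e_0=1,e_1,\dots$ lie in $C[0,1]$, with $e$ nonconstant. Let $\xi_0,\xi_1,\dots$ be independent with densities at most $B$, and suppose that for every $N$ the remainder*
$$h(x,y)-e(y)\sum_{k\le N}\xi_ke_k(x)$$
*is independent of $(\xi_0,\dots,\xi_N)$. Then for every nonconstant $g$ and $\eta\in(0,1)$, there are $c,r_0>0$ such that for all $N$ and all designs $D\subset[0,r_0]$,*
$$s_\eta(u[D])\ge c\,(\det\Gamma_N)^{1/(2n)},\qquad\Gamma_N=\sum_{k\le N}e_k[D]\,e_k[D]^\top.$$

*Proof.* For $v\in C[0,1]$, let $\Psi(v)=\log\int e^{g+v}-\log\int e^v$, so that $u(x)=\Psi(h(x,\cdot))$. The derivative of $\Psi$ in the direction $e$ is
$$\Psi'(v)=\frac{\mathrm{Cov}\big(e(Y),\exp g(Y)\big)}{\mathbb E\exp g(Y)},$$
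where $Y$ has density proportional to $\exp v$. Since $e$ and $g$ are nonconstant, there are two points at which both differ. A density concentrated evenly near these points gives $\Psi'\ne0$. By Lemma A.2, $\Psi'(h(0,\cdot))\ne0$ almost surely.

By continuity and separability, there are $c_1,r_0>0$ and finitely many open balls $\mathcal B_1,\dots,\mathcal B_J\subset C[0,1]$ with two properties. On each ball, $|\Psi'|\ge c_1$. With probability at least $1-\eta/2$, one of the balls contains $h(x,\cdot)$ for all $x\le r_0$.

Fix $N$ and $D\subset[0,r_0]$ with $\det\Gamma_N>0$, and condition on the remainder. Let $f_l=\sum_{k\le N}\xi_ke_k(z_l)$ for $l=0,\dots,n$, and write $f=E\xi$. The change of coordinates to $(f_0,f_1-f_0,\dots,f_n-f_0)$ has determinant one and turns the column of $e_0$ into the first unit vector. Hence $\det(EE^\top)\ge\det\Gamma_N$. By (F3), $f$ has density at most $(C_0B)^{n+1}(\det\Gamma_N)^{-1/2}$.

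Each ball is convex. The values of $f_l$ for which $h(z_l,\cdot)$ lies in a given ball thus form an interval, on which $f_l\mapsto u(z_l)$ is monotone with slope at least $c_1$ in absolute value. Also $|u(z_0)|\le\|g\|_\infty$. Changing variables and averaging over the remainder, we obtain for every Borel $A\subset\mathbb R^n$
$$\Pr(u[D]\in A)\le\frac\eta2+2J\|g\|_\infty\Big(\frac{C_0B}{c_1}\Big)^{n+1}\frac{\mathrm{vol}(A)}{\sqrt{\det\Gamma_N}}.$$
If the left side is at least $\eta$, solving for $\mathrm{vol}(A)^{1/n}$ gives the claim. ∎

*Proof of Theorem 5.1.* Tilting along one of the products in Eq. (4) translates one coefficient. Translation is continuous in $L^1(\mathbb R)$, so each product is free. The products have dense span, which gives Assumption 2.

For Assumption 3, fix an edge $j\to i$ and take any designs $D\subset[0,1/n]$ of size $n$. Let $\Gamma=\sum_ke_{j,k}[D]\,e_{j,k}[D]^\top$, which is invertible because the dictionary has dense span. The normalizing constant cancels in $m[D]$. If $B$ bounds the variances, Fatou's lemma gives
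$$\mathbb E\,m[D]^\top\Gamma^{-1}m[D]\le Cn,\qquad C=B\prod_{l\in\mathrm{pa}_j}\sum_ke_{l,k}(0)^2.$$
A ball of radius $\sqrt n$ in $\mathbb R^n$ has volume at most $(2\pi e)^{n/2}$. By Markov's inequality,
$$s_{1-\eta}(m[D])\le\sqrt{2\pi eC/\eta}\;(\det\Gamma)^{1/(2n)}. \tag{5}$$

Now let $e$ be a nonconstant member of the dictionary of $X_i$. Apply Lemma A.6 to the terms of $h_i$ that have the factor $e(x_i)$ and the factor $1$ in every parent other than $j$. Letting $N\to\infty$ gives $s_\eta(u[D])\ge c(\det\Gamma)^{1/(2n)}$ for all large $n$. The ratio in Eq. (2) is therefore bounded. ∎

### A.6 Proof of Theorem 5.2

Fix $0<\theta<\epsilon$ and a smooth function $b$ supported in $[-\frac12,\frac12]$ with $b(0)=1$. Let $e_0=1,e_1,\dots$ enumerate the functions $x^k/k!$ for $k\ge0$, together with the bumps
$$2^{-(1+\theta)l}\,b(2^lx-k),\qquad l\ge1,\quad 0\le k\le2^l.$$
With independent coefficients uniform on $[-1,1]$, put $H(x,y)=\sum_{k,k'}\xi_{k,k'}e_k(x)e_{k'}(y)$. Bumps of the same level do not overlap and have derivatives of size $O(2^{-\theta l})$, so $H$ is continuously differentiable. Let $W,W'$ be independent Brownian motions, independent of $H$, and define
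$$X\to Y:\qquad p(x)\propto e^{W(x)},\qquad p(y\mid x)\propto e^{W'(y)+H(x,y)},$$
$$Y\to X:\qquad p(y)\propto e^{W'(y)},\qquad p(x\mid y)\propto e^{W(x)+H(x,y)}.$$
The two models are mirror images, so we check the assumptions for the first.

Assumption 1 holds by construction. Polynomials are free for the cause by the Cameron–Martin theorem, and the products $e_k(x)e_{k'}(y)$ are free for the effect. This gives Assumption 2.

For the relaxed Assumption 3, take $z_k=k2^{-l}$ for $0\le k\le n=\lfloor2^l/l\rfloor$, so that $D\subset[0,1/l]$. The covariance matrix of $m[D]$ has determinant $2^{-ln}$. As in Eq. (5), $s_{1-\eta}(m[D])=O(2^{-l/2})$. The bumps of level $l$ give $\Gamma_N\succeq2^{-2(1+\theta)l}I$ for large $N$, so Lemma A.6 gives $s_\eta(u[D])\ge c\,2^{-(1+\theta)l}$ for large $l$. The ratio in Eq. (2) is thus $O(2^{(1/2+\theta)l})=o(n^{1/2+\epsilon})$.

In the first model,
$$p(x,y)\propto\exp\big(W(x)-\Phi(x)+W'(y)+H(x,y)\big),\qquad\Phi(x)=\log\int e^{W'(y)+H(x,y)}\,dy.$$
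The function $\Phi$ is continuously differentiable and determined by $(W',H)$. By the Cameron–Martin theorem, the conditional law of $W-\Phi+\Phi(0)$ given $(W',H)$ is equivalent to the law of $W$. The law of $p$ is therefore equivalent to that of the density proportional to $\exp(W(x)+W'(y)+H(x,y))$. The same holds for the second model, so the two laws are equivalent.

In either direction, the joint law $R$ of the marginal and the conditional is thus absolutely continuous with respect to a product measure. It is then also absolutely continuous with respect to the product $R^\otimes$ of its own marginals. Statement (∗) of Appendix A.3 uses only Assumptions 1 and 2, and shows that both directions are almost surely valid. ∎
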